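\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\title{Estimation of Effective Diffusions in Random Potentials:\\
Sharp Filtering Widths and Exact Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

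\begin{document}
\maketitle

\begin{abstract}
Garegnani and Zanoni proved that a moving average estimator of the homogenized drift of a multiscale Langevin equation is asymptotically unbiased, in dimension one and for a periodic fast potential. We prove this in every dimension and for almost every realization of a smooth stationary ergodic potential $p$, possibly unbounded, for which $e^{|p|/\sigma}$ is integrable. We identify the limit of the estimator for all bounded filtering widths $\delta$ away from a discrete singular set, and deduce that it is unbiased if and only if $\delta/\e^2\to\infty$. No relation between the observation time and the scale $\e$ is needed. For one-dimensional potentials with finite range of dependence and all exponential moments, we compute the bias to leading order. It is the sum of a Gaussian term of size $\sqrt\e$ and an explicit deterministic term of size $\e/\sqrt\delta$.
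\end{abstract}

\section{Introduction}

A molecule in a rugged energy landscape crosses many small barriers before it travels an appreciable distance. What one usually wants to learn from its trajectory is the single-scale equation governing the slow motion, and fitting this equation to raw data gives wrong coefficients \cite{PaS07}. Garegnani and Zanoni \cite{GaZ21} showed that a moving average of the data removes the error when the small-scale landscape is periodic. The landscapes of proteins and disordered materials, however, are commonly modelled by random fields, such as the Gaussian potential of Zwanzig \cite{Zwa88}. This paper determines how the moving average estimator behaves in such landscapes.

\subsection{Setup: Langevin Dynamics in a Random Potential}

Let $(\tau_y)_{y\in\R^d}$ be a jointly measurable, ergodic group of measure-preserving maps of a probability space $(\Omega,\bP)$, with expectation $\bE$. We identify a random variable $F$ with the stationary field $F(y)=F(\tau_y\omega)$, and write $F_\e(x)=F(x/\e)$. Periodic functions correspond to $\Omega$ being a torus. In one fixed environment $\omega$, we observe on $[0,T]$ one solution of
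\begin{equation}\label{eq:ms}
\mathrm dX^\e_t=-\nabla U(X^\e_t)\dd t-\frac1\e\nabla p\Big(\frac{X^\e_t}\e\Big)\dd t+\sqrt{2\sigma}\dd W_t,\qquad U=\sum_{i=1}^n\alpha_iV_i .
\end{equation}
The functions $V_i\colon\R^d\to\R$ are known. The stationary field $p$ and the parameters $\alpha_i$, $\sigma>0$ and $\e>0$ are not.

Put $m=e^{-p/\sigma}$. Adding a constant to $p$, we arrange that $\nu=m\bP$ is a probability measure. Let $\LL_0=\sigma m^{-1}\dv(m\nabla\,\cdot\,)$. The corrector $\Phi$, whose construction is recalled in Section~\ref{sec:erg}, has a stationary Jacobian and solves $\LL_0\Phi=\nabla p$, $\Phi(0)=0$. With $J=I+D\Phi$ and $\K=\nu(JJ^\top)$, the effective equation is
\begin{equation}\label{eq:hom}
\mathrm dX^0_t=-\K\nabla U(X^0_t)\dd t+\sqrt{2\Sigma}\dd W_t,\qquad\Sigma=\sigma\K .
\end{equation}
Stack the gradients $\nabla V_i$ into $g\colon\R^d\to\R^{dn}$, and the matrices $\alpha_iI$ into $\bar\alpha\in\R^{dn\times d}$. The effective drift is then $-A^\top g$, where $A=\bar\alpha\K$ is the coefficient to be estimated. The invariant measures of \eqref{eq:hom} and \eqref{eq:ms} are
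\[
\mu^0(\mathrm dx)=\rho(x)\dd x,\quad\rho\propto e^{-U/\sigma},\qquad\qquad\mu^\e=\frac{m_\e}{c^\e}\,\mu^0,\quad c^\e=\mu^0(m_\e).
\]

\subsection{Literature Review}

For periodic $p$, Pavliotis and Stuart \cite{PaS07} showed that the maximum likelihood estimator converges to $\alpha$ rather than $A$, and that subsampling corrects this. Abdulle et al.\ \cite{AGP21} replaced subsampling by an exponential filter of width $\delta$. They obtained unbiasedness for fixed $\delta$ and for $\delta=\e^\zeta$ with $0<\zeta<2$, and showed that it fails for $\zeta>2$.

The result we improve is \cite[Theorem 2.4]{GaZ21}. It gives $\lim_{\e\to0}\lim_{T\to\infty}\widehat A=A$ for the moving average with the same admissible widths. It assumes that $d=1$, that $p$ is periodic, that $V_i'$ and $V_i''$ are Lipschitz, and that the matrix defining the estimator is invertible. Filtered data have since been combined with eigenfunction estimators \cite{APZ22} and with stochastic gradient descent \cite{HiZ24}, again for periodic potentials. Simultaneous limits in $\e$ and $T$ are studied in \cite{BoK25} for one-dimensional diffusions whose scale densities are uniformly comparable to the homogenized one, a condition which excludes unbounded $p$.

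Our tools come from stochastic homogenization. We use the corrector of Papanicolaou and Varadhan \cite{PaV81}, the time reversal arguments of \cite{KiV86,DFG89}, and the forward--backward decomposition of Lyons and Zheng \cite{LyZ88}. Homogenization of degenerate media is treated in \cite{ZhP06,ChD16}. We prove the version we need, but claim no novelty for the convergence of $X^\e$ to $X^0$. Gaussian fluctuations of size $\sqrt\e$ are known for solutions of one-dimensional equations with random coefficients \cite{BoP99,Gu16,GlQ24}. A correction of order $t^{-1/2}$ to the diffusivity of disordered chains at time $t$ appears in the physics literature \cite{Mac81}. We are not aware of earlier results on filtered estimators in random potentials.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove unbiasedness in any dimension, for almost every realization of a stationary ergodic potential with $\bE e^{|p|/\sigma}<\infty$. We need no mixing, no bound on $p$ or $\nabla p$, and no global Lipschitz condition on $\nabla V_i$.
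\item We find the limit of the estimator uniformly in the width, including the critical regime $\delta\asymp\e^2$. This gives a necessary and sufficient condition for unbiasedness, also when $\e\to0$ and $T\to\infty$ simultaneously.
\item We prove invertibility outside a discrete set of widths, and show that this set can be nonempty.
\item In dimension one we obtain the two leading terms of the bias, with their constants.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:filter} recalls the estimators and states the results, and Section~\ref{sec:ex} works out two examples. The proofs occupy Section~\ref{sec:proof}. Section~\ref{sec:end} lists open questions.

\section{The Filtered Data Estimators}\label{sec:filter}

\subsection{Estimating the Drift and Diffusion Coefficients}

We write $X=X^\e$. The filtered data are $Z_t=\delta^{-1}\int_{t-\delta}^tX_s\dd s$ for $t\ge\delta$, with $Z_t=t^{-1}\int_0^tX_s\dd s$ for $0<t<\delta$ and $Z_0=X_0$. The drift estimator of \cite{GaZ21} is
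\[
\widehat A=-M^{-1}v,\qquad M=\frac1T\int_0^Tg(Z_t)g(X_t)^\top\dd t,\qquad v=\frac1T\int_0^Tg(Z_t)\dd X_t^\top .
\]
The diffusion estimator $\widehat\Sigma$ is the symmetric part of $(\delta T)^{-1}\int_\delta^T(X_t-Z_t)(X_t-X_{t-\delta})^\top\dd t$.

The symbol $\E$ denotes expectation in a fixed environment with the process started from its invariant measure, and $\|\cdot\|_q$ is the corresponding $L^q$ norm. We write $\E_x$ if the process starts at $x$. Increments over one window are denoted by $\Delta X=X_\delta-X_0$ and $\Delta u=u(X_\delta)-u(X_0)$. Define
\[
\M^\e(\delta)=\E\big[g(Z_\delta)g(X_\delta)^\top\big],\qquad w^\e(\delta)=\frac1{2\delta}\E\big[Dg(Z_\delta)\,\Delta X\Delta X^\top\big],\qquad\A^\e(\delta)=\M^\e(\delta)^{-1}w^\e(\delta).
\]
The same formulas with $X^0$ in place of $X$ define $\M^0$ and $w^0$. In particular $\M^0(0)=\mu^0(gg^\top)$.

\subsection{Statement of the Main Results}

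The following assumption is in force throughout.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item The realizations of $p$ are smooth, and $\bE e^{|p|/\sigma}<\infty$.
\item The $V_i$ are smooth, their derivatives of order at most $\lfloor d/2\rfloor+3$ are polynomially bounded, and the components of $g$ are linearly independent.
\item There are $a,b>0$ such that $x\cdot\nabla U(x)\ge b|x|^2-a$.
\end{enumerate}
\end{assumption}

\begin{remark}
For $d=1$ we have $\K=(\bE e^{p/\sigma}\,\bE e^{-p/\sigma})^{-1}$, and the moment condition says precisely that this number is positive. Without linear independence, $M$ is always singular.
\end{remark}

Two objects enter the statements. The first is the set of singular widths,
\[
\mathcal D=\{\delta\ge0:\det\M^0(\delta)=0\}.
\]

\begin{proposition}\label{prop:D}
The set $\mathcal D$ does not contain $0$ and has finitely many points in each bounded interval.
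\end{proposition}

The second is the diffusivity at a finite time. Draw $\omega$ from $\nu$, and let $Y$ be the diffusion with generator $\LL_0$ started at $0$. Denote the joint law by $\mathbb P_\nu$, and set
\[
\K(r)=\frac{\E_\nu[Y_rY_r^\top]}{2\sigma r}\quad(0<r<\infty),\qquad\K(0)=I,\qquad\K(\infty)=\K .
\]

\begin{proposition}\label{prop:K}
The function $\K(\cdot)$ is continuous on $[0,\infty]$. If $p$ is not almost surely constant, then $\K(r)\ne\K$ for all $r<\infty$.
\end{proposition}

\begin{theorem}\label{thm:drift}
There is a set $\Omega_0$ of probability one, equal to $\Omega$ in the periodic case, such that the following holds for all $\omega\in\Omega_0$ and all compact sets $\mathcal I\subset[0,\infty)\setminus\mathcal D$.
\begin{enumerate}
\item For all small $\e$, all $\delta\in\mathcal I\setminus\{0\}$ and any initial condition, almost surely $M$ is invertible for large $T$ and $\lim_{T\to\infty}\widehat A=\A^\e(\delta)$. Moreover,
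\begin{equation}\label{eq:main}
\lim_{\e\to0}\ \sup_{\delta\in\mathcal I\setminus\{0\}}\big|\A^\e(\delta)-\bar\alpha\,\K(\delta/\e^2)\big|=0 .
\end{equation}
\item Let $X_0$ have law $\mu^\e$, or a Lebesgue density independent of $\e$. Let $\e\to0$ and $T\to\infty$ at any rates, with $\delta\in\mathcal I\setminus\{0\}$ varying arbitrarily. Then $M$ is invertible with probability tending to one, and $\widehat A-\bar\alpha\,\K(\delta/\e^2)\to0$ in probability.
\end{enumerate}
If $\delta\to0$, then also $\widehat\Sigma-\sigma\K(\delta/\e^2)\to0$, both in the iterated limit of (i) and in the joint limit of (ii).
\end{theorem}

\begin{corollary}\label{cor}
Let $p$ be nonconstant, $\omega\in\Omega_0$ and $\delta=\delta(\e)\in\mathcal I\setminus\{0\}$. In either limit of Theorem~\ref{thm:drift}, $\widehat A\to A$ if and only if $\delta/\e^2\to\infty$.
\end{corollary}

\begin{remark}
For fixed $\delta$, the proof of \cite[Theorem 2.4]{GaZ21} inverts $\M^0(\delta)$, so its invertibility hypothesis has to be read as including $\delta\notin\mathcal D$. With this reading, that theorem is a special case of Theorem~\ref{thm:drift}. So is \cite[Theorem 2.5]{GaZ21} on $\widehat\Sigma$.
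\end{remark}

The next result quantifies the error for $d=1$, where $J=\K/m$. We say that $p$ has finite range of dependence if, for some $R$, its restrictions to any two sets at distance greater than $R$ are independent. Let $F_1=m-1$ and $F_2=J-1$, and let $B=(B_1,B_2)$ be a two-sided Brownian motion with covariance matrix
\[
\Lambda_{ij}=\int_\R\bE[F_i(0)F_j(y)]\dd y .
\]

\begin{theorem}\label{thm:bias}
Let $d=1$, let $p$ have finite range of dependence, and let $\bE e^{q|p|}<\infty$ for all $q$. Suppose that $\delta=\delta(\e)\to\delta_0\in[0,\infty)\setminus\mathcal D$ and $\delta/\e^2\to\infty$. Then
\begin{equation}\label{eq:bias}
\A^\e(\delta)=A+\sqrt\e\;\Xi^\e+\frac{\e}{\sqrt\delta}\Big(\frac{\Lambda_{22}}{\sqrt{\pi\Sigma}}\,A+o_{\bP}(1)\Big),
\end{equation}
where $\Xi^\e$ converges in law under $\bP$ to the centered Gaussian vector
\[
\Xi=\Sigma\,\M^0(\delta_0)^{-1}\Big(\int_\R h^0\rho'\dd B_1-\int_\R(h^0)'\rho\dd B_2\Big).
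\]
Here $h^0(x)=\E_x[g(Z^0_{\delta_0})]$, with $Z^0$ the moving average of $X^0$, and $h^0=g$ if $\delta_0=0$. Furthermore, for almost every $\omega$ and $X_0\sim\mu^\e$, the error $\sqrt T(\widehat A-\A^\e(\delta))$ is bounded in probability as $\e\to0$ and $T\to\infty$.
\end{theorem}

\begin{remark}
Since $\M^0(\delta_0)=\mu^0(h^0g^\top)$ is invertible, the components of $h^0$ are linearly independent. Thus $\Xi$ is nondegenerate whenever $\Lambda$ is, and the bias then has exact order $\sqrt\e+\e/\sqrt\delta$. For $\e^2\ll\delta\ll\e$ the estimator overestimates $A$ by a deterministic factor, to leading order. For $\delta\gg\e$ the leading error is Gaussian and depends on the environment.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{An Ornstein--Uhlenbeck Model in a Gaussian Landscape}

Let $d=n=1$ and $V_1(x)=x^2/2$. Let $p$ be Gaussian with a smooth, compactly supported, nonzero covariance function $\sigma^2\kappa(y)$. Its realizations are unbounded, and both theorems apply. We have
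\[
\K=e^{-\kappa(0)},\qquad\Lambda_{11}=\Lambda_{22}=\int_\R(e^{\kappa}-1)\dd y,\qquad\Lambda_{12}=\int_\R(e^{-\kappa}-1)\dd y .
\]
The function $h^0$ is a positive multiple of $x$, so $\mathcal D=\emptyset$. For every $\delta_0$ we get $\Xi=A(\int x\rho'\dd B_1-\int\rho\dd B_2)$, whose variance is
\[
A^2\sqrt{\frac{\alpha_1}{4\pi\sigma}}\,\Big(\frac34\Lambda_{11}+\Lambda_{12}+\Lambda_{22}\Big)>0 .
\]

\subsection{Singular Widths for a Double Well}

Let $d=n=1$ and $\alpha_1=1$, and let $U$ be even with $U''(0)<0$. The choice $U=x^2/2+2\cos x$ satisfies the regularity assumptions of \cite{GaZ21}. By \eqref{eq:w0} below,
\[
2\delta A\,\M^0(\delta)=\E\big[U''(Z^0_\delta)(\Delta X^0)^2\big].
\]
As $\delta\to\infty$, ergodicity and mixing give $Z^0_\delta\to0$ and $\E(\Delta X^0)^2\to2\mu^0(x^2)$, and both variables have bounded moments. The right-hand side therefore tends to $2U''(0)\mu^0(x^2)<0$. As $\M^0(0)>0$, we conclude that $\mathcal D\neq\emptyset$. Since $\M^\e\to\M^0$ pointwise, the continuous function $\M^\e$ also has a zero for every small $\e$. Some widths must therefore be excluded from Theorem~\ref{thm:drift}.

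\section{Asymptotic Analysis of the Estimators}\label{sec:proof}

The proof in \cite{GaZ21} uses a Fokker--Planck equation with delay and a bounded corrector. Here the corrector may be unbounded, and we have no spectral gap uniform in $\e$. We use instead that $Z_\delta$ does not change when the path on $[0,\delta]$ is run backwards. This turns $v$ into a weighted mean square displacement, in which $\nabla p$ does not appear.

Throughout, $\e$ is small and $\delta$ is bounded. Unless stated otherwise, $\omega\in\Omega_0$ is fixed, and constants may depend on $\omega$ but not on $\e$, $\delta$ or $T$.

\subsection{Ergodic Properties}\label{sec:erg}

\paragraph{The corrector.}
Let $\mathcal S$ be the space of smooth stationary fields which are bounded together with each of their derivatives. It contains the mollifications of all bounded fields. Let $G_i$ be the orthogonal projection of $-e_i$ on the closure of $\nabla\mathcal S$ in $L^2(\nu;\R^d)$. Let $G$ have rows $G_i$, and put $J=I+G$. Orthogonality gives
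\begin{equation}\label{eq:orth}
\K=\nu(JJ^\top)=\nu(J)=I-\nu(GG^\top).
\end{equation}
Testing with mollified fields shows that $\dv(m(e_i+G_i))=0$ in distributions, for all $\omega$ in an invariant set of full measure. The $G_i$ are also curl free. By elliptic regularity, $G=D\Phi$ for a smooth $\Phi$ with $\Phi(0)=0$ and $\LL_0\Phi=\nabla p$. We fix $\psi_k\in\mathcal S^d$ with $D\psi_k\to G$ in $L^2(\nu)$.

Since $\bE m^{-1}<\infty$, this convergence also holds in $L^1(\bP)$, so $\bE J=I$. The Cauchy--Schwarz inequality gives $|\xi|^2=|\bE J^\top\xi|^2\le(\xi\cdot\K\xi)\,\bE m^{-1}$, so $\K$ is positive definite. For $d=1$ the field $mJ$ is constant, whence $J=\K/m$.

\paragraph{Spatial averages.}
Let $F\in L^1(\bP)$. By the ergodic theorem, on an invariant set of full measure, $F_\e\to\bE F$ vaguely and $\int_{|y|\le R}|F|\le CR^d$ for $R\ge1$. As $\rho$ has Gaussian tails, $\mu^0(\varphi F_\e)\to\mu^0(\varphi)\bE F$ for all continuous, polynomially bounded $\varphi$. Hence $c^\e\to1$ and
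\begin{equation}\label{eq:erg}
\mu^\e(\varphi F_\e)\to\mu^0(\varphi)\,\nu(F),\qquad F\in L^1(\nu).
\end{equation}
Also, for any function $f$,
\begin{equation}\label{eq:cs}
\mu^0(|f|)\le\big(c^\e\mu^0(1/m_\e)\big)^{1/2}\mu^\e(f^2)^{1/2}\le C\mu^\e(f^2)^{1/2}.
\end{equation}
We apply the ergodic theorem only to countably many fields, chosen independently of $\omega$. Let $\Omega_0$ be the invariant set on which it holds for all of them and on which $\Phi$ exists. On a torus, the only nonempty invariant set is $\Omega$.

\paragraph{Reversibility.}
The operator $\LL_0$ and the generator $\LL^\e$ of \eqref{eq:ms} are weighted Laplacians for the measures $m\dd y$ and $\mu^\e$, which have polynomial volume growth. For such operators $C_c^\infty$ is a core and the diffusion does not explode \cite[Chapter 11]{Gri09}. The transition densities are positive and symmetric with respect to these measures. Thus $X$ is reversible and ergodic, with Dirichlet form $\mathcal E(u)=\sigma\mu^\e(|\nabla u|^2)$.

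Likewise $\mathbb P_\nu$ is invariant under the reversal
\begin{equation}\label{eq:rev}
\big(\omega,(Y_s)_{s\le t}\big)\mapsto\big(\tau_{Y_t}\omega,(Y_{t-s}-Y_t)_{s\le t}\big),
\end{equation}
as in \cite{KiV86,DFG89}. To see this, integrate a translation invariant functional against $\bP$ and the reversible path measure with initial measure $m\dd y$. By stationarity, the result is the same whether the initial or the final point is restricted to the unit cube. In particular $\tau_{Y_t}\omega$ has law $\nu$.

\begin{lemma}\label{lem:LZ}
For smooth $u$ and $q\ge2$, with $C_q$ depending only on $q$,
\[
\Big\|\sup_{s\le t}|u(X_s)-u(X_0)|\Big\|_q\le C_q\sqrt{\sigma t}\;\mu^\e(|\nabla u|^q)^{1/q}.
\]
If $\nabla u$ is a stationary field, the same holds for $Y$ under $\mathbb P_\nu$, with $\nu$ in place of $\mu^\e$.
\end{lemma}

\begin{proof}
We follow \cite{LyZ88}. Let $N^u_s=u(X_s)-u(X_0)-\int_0^s\LL^\e u(X_{s'})\dd s'$, and let $\check N^u$ be the same functional of the path $(X_{t-s})_{s\le t}$. The drift terms cancel in the identity
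\[
2\big(u(X_s)-u(X_0)\big)=N^u_s-\check N^u_t+\check N^u_{t-s}.
\]
The two local martingales have the same law, and $\langle N^u\rangle_t=2\sigma\int_0^t|\nabla u(X_s)|^2\dd s$. The Burkholder--Davis--Gundy inequality gives the bound. For $Y$, use \eqref{eq:rev}.
\end{proof}

By Lemma~\ref{lem:LZ}, \eqref{eq:erg} and the mean value theorem, the variables
\begin{equation}\label{eq:mom}
X_0,\qquad\frac{\Delta X}{\sqrt\delta},\qquad\frac{Z_\delta-X_0}{\sqrt\delta},\qquad\frac{Dg(Z_\delta)-Dg(X_0)}{\sqrt\delta}\qquad\text{are bounded in every }L^q .
\end{equation}

\begin{lemma}\label{lem:avg}
The following limits hold in $L^1$ as $\e\to0$.
\begin{enumerate}
\item Fix $F\in L^1(\nu)$. For almost every $\omega$, all continuous, polynomially bounded $\varphi$, and all $t=t(\e)$ with $t/\e^2\to\infty$,
\[
\frac1t\int_0^t\varphi(X_s)\big(F_\e(X_s)-\nu(F)\big)\dd s\to0 .
\]
\item Let $\Gamma_t=\Gamma((X_{t-\delta+s})_{0\le s\le\delta})$, where the functional $\Gamma$ may depend on $\e$ and $\delta$, and $\|\Gamma_\delta\|_2\le C$. If $T\to\infty$, then $T^{-1}\int_\delta^T\Gamma_t\dd t-\E\Gamma_\delta\to0$.
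\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in L^2(\mu^\e)$ let $u=(1-t\LL^\e)^{-1}f$. The spectral theorem and the inequality $(e^{-z}-1+z)/z^2\le1/(1+z)$ for $z>0$ give
\begin{equation}\label{eq:res}
\Big\|\frac1t\int_0^tf(X_s)\dd s\Big\|_2^2\le2\mu^\e(fu),\qquad t\,\mathcal E(u)\le\mu^\e(fu).
\end{equation}
If $|f|\le C$, then $|u|\le C$, and \eqref{eq:cs} yields $\mu^0(|\nabla u|)\le Ct^{-1/2}$.

(i) By stationarity of $X$ and \eqref{eq:erg}, we may truncate $F$ and approximate $\varphi$. So assume that $F$ is bounded, $\nu(F)=0$ and $\varphi\in C_c^1$, and take $f=\varphi F_\e$.

The fields $\dv\Theta$ with $\Theta\in\mathcal S^d$ are dense among the mean-zero elements of $L^1(\bP)$. Indeed, if a bounded field annihilates them, its mollifications have zero gradient, so it is constant by ergodicity. For such a $\Theta$ we have $(\dv\Theta)_\e=\e\dv(\Theta_\e)$. Integrating by parts,
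\[
c^\e\mu^\e(fu)=\int(Fm)_\e\,\varphi u\rho\dd x\le C\mu^0\big(|Fm-\dv\Theta|_\e\big)+C\e\|\Theta\|_\infty(1+t^{-1/2}).
\]
The right-hand side tends to $C\,\bE|Fm-\dv\Theta|$, which can be made arbitrarily small.

(ii) Let $f(x)=\E_x\Gamma_\delta-\E\Gamma_\delta$. By the Markov property, the centered variables $\Gamma_t-\E\Gamma_\delta-f(X_{t-\delta})$ are uncorrelated at lags of at least $\delta$. Their time average is thus $O(T^{-1/2})$ in $L^2$. It remains to treat the time average of $f(X_t)$. Since $f$ is bounded in $L^2(\mu^\e)$, we may truncate and recenter, and assume $|f|\le C$ and $\mu^\e(f)=0$.

Take $t=T$ in \eqref{eq:res}, and let $\bar u$ be the mean of $u$ on the unit ball. The $L^1$ Poincar\'e inequality on balls and the boundedness of $u$ give $\mu^0(|u-\bar u|)\to0$. Finally,
\[
\mu^\e(fu)=\mu^\e\big(f(u-\bar u)\big)\le CR\,\mu^0(|u-\bar u|)+C\mu^0\big((m1_{m>R})_\e\big).
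\]
Pass to the limit, and then let $R\to\infty$.
\end{proof}

\subsection{Preliminary Results}

Set $\Phi^\e(x)=\e\Phi(x/\e)$ and $H(x)=x+\Phi^\e(x)$. Then $\LL^\e H=-J_\e\nabla U$, so
\begin{equation}\label{eq:H}
H(X_t)-H(X_0)=N_t-\int_0^t(J_\e\nabla U)(X_s)\dd s,\qquad N_t=\sqrt{2\sigma}\int_0^tJ_\e(X_s)\dd W_s .
\end{equation}

\begin{lemma}\label{lem:hom}
If $\e\to0$ and $t/\e^2\to\infty$, then $\|\Phi^\e(X_t)-\Phi^\e(X_0)\|_2=o(\sqrt t)$ and $\langle N\rangle_t/t\to2\Sigma$ in $L^1$. Moreover, the stationary process $X^\e$ converges in law to the stationary process $X^0$, locally uniformly in time.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:LZ} applied to $\e(\Phi-\psi_k)(\cdot/\e)$ bounds the first norm by
\[
2\e\|\psi_k\|_\infty+C\sqrt t\,\mu^\e\big(|G-D\psi_k|^2_\e\big)^{1/2}.
\]
Use \eqref{eq:erg} and let $k\to\infty$. The second claim is Lemma~\ref{lem:avg}(i) with $F=JJ^\top$.

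The laws of $X^\e$ are tight by Lemma~\ref{lem:LZ}. By the martingale central limit theorem, $(X_0,N)$ converges in law to $(X^0_0,\sqrt{2\Sigma}\,W)$, with $W$ independent of $X_0^0\sim\mu^0$. For fixed $t$, the first claim and Lemma~\ref{lem:avg}(i) with $F=J$ show that
\[
X_t-X_0+\int_0^t\K\nabla U(X_s)\dd s-N_t\to0\quad\text{in }L^1 .
\]
Every limit point of $(X,N)$ therefore solves \eqref{eq:hom}, which has pathwise uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Lemma~\ref{lem:LZ} gives $\E_\nu|Y_r|^4\le Cr^2$. Continuity on $(0,\infty)$ then follows from continuity of the paths. Continuity at $0$ follows since $(Y_r-\sqrt{2\sigma}W_r)/\sqrt r\to0$ almost surely.

The process $\widetilde N_r=Y_r+\Phi(Y_r)$ is a martingale with covariance $2\Sigma r$, and $\widetilde N_r$ changes sign under \eqref{eq:rev} with $t=r$. It is orthogonal to $\psi_k(0)$ by the martingale property, and hence to $\psi_k(Y_r)$ by reversal. By Lemma~\ref{lem:LZ},
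\[
\E_\nu|\Phi(Y_r)-\psi_k(Y_r)+\psi_k(0)|^2\le Cr\,\nu(|G-D\psi_k|^2).
\]
Thus $\widetilde N_r$ is orthogonal to $\Phi(Y_r)$, and $\E_\nu|\Phi(Y_r)|^2=o(r)$ as $r\to\infty$. Consequently
\[
\K(r)=\K+\frac1{2\sigma r}\E_\nu\big[\Phi(Y_r)\Phi(Y_r)^\top\big]\to\K\qquad(r\to\infty).
\]
Suppose $\K(r)=\K$ for some $r<\infty$. For $r>0$ this formula forces $\Phi\equiv0$, because $Y_r$ has a positive density. For $r=0$ the same follows from \eqref{eq:orth}. In both cases $\nabla p=\LL_0\Phi=0$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\varphi$ be continuous and polynomially bounded. If $\e\to0$ and $\delta\to0$, then
\[
\frac1{2\delta}\E\big[\varphi(X_0)\Delta X\Delta X^\top\big]-\sigma\mu^0(\varphi)\,\K(\delta/\e^2)\to0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mom} we may take $\varphi$ bounded. Passing to subsequences, assume $r=\delta/\e^2\to r_0\in[0,\infty]$, so that $\K(r)\to\K(r_0)$.

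\emph{Case 1: $r_0=\infty$.} By \eqref{eq:erg}, the drift term in \eqref{eq:H} at time $\delta$ is $O(\delta)$ in $L^2$. Lemma~\ref{lem:hom} then gives
\begin{equation}\label{eq:XN}
\|\Delta X-N_\delta\|_2=o(\sqrt\delta).
\end{equation}
It remains to note that $\E[\varphi(X_0)N_\delta N_\delta^\top]=\E[\varphi(X_0)\langle N\rangle_\delta]=2\delta(\mu^0(\varphi)\Sigma+o(1))$.

\emph{Case 2: $0<r_0<\infty$.} By Lemma~\ref{lem:LZ}, $\|X_{r\e^2}-X_{r'\e^2}\|_2\le C\e|r-r'|^{1/2}$. It therefore suffices to treat a fixed rational $r$. Compare $X$ on $[0,\delta]$ with the solution of \eqref{eq:ms} without the term $\nabla U$, also started from $\mu^\e$. By Girsanov's theorem, the relative entropy of the first law with respect to the second is $\delta\mu^\e(|\nabla U|^2)/(4\sigma)$. Their total variation distance thus tends to zero.

For the second process and $\chi\in C_c(\R^d)$, scaling shows that $\varphi(X_0)\chi(\Delta X/\e)$ has expectation $\mu^\e(\varphi F_\e)$, where $F(\omega)=\E_\nu[\chi(Y_r)\mid\omega]$. Apply \eqref{eq:erg} for $\chi$ in a countable dense set. It follows that $(X_0,\Delta X/\e)$ converges in law to the product of $\mu^0$ and the law of $Y_r$ under $\mathbb P_\nu$. The moments converge by \eqref{eq:mom}.

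\emph{Case 3: $r_0=0$.} By Lemma~\ref{lem:LZ}, the path on $[0,\delta]$ stays within distance $\e$ of $X_0$ with probability $1-O(r)$. On this event the fast drift contributes at most $\sqrt r\,F_\e(X_0)$ to $\Delta X/\sqrt\delta$, where $F=\sup_{|y|\le1}|\nabla p(y)|$. The variables $F_\e(X_0)$ are tight, by \eqref{eq:erg} applied to $1_{F>R}$. Hence $(\Delta X-\sqrt{2\sigma}W_\delta)/\sqrt\delta\to0$ in probability, and in $L^2$ by \eqref{eq:mom}. Since $W$ is independent of $X_0$, the claim follows.
\end{proof}

We now use the symmetry of the window. Call a functional of the path on $[0,\delta]$ \emph{odd} if it changes sign when the path is reversed. An integrable odd functional has mean zero.

Let $u$ be smooth, with $u$, $Du$ and $\LL^\e u$ in $L^2(\mu^\e)$. The expectation of $g(Z_t)u(X_t)^\top$ is constant for $t\ge\delta$, and $\dot Z_t=(X_t-X_{t-\delta})/\delta$. It\^o's formula therefore gives
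\begin{equation}\label{eq:key}
\E\big[g(Z_\delta)\,\LL^\e u(X_\delta)^\top\big]=-\frac1\delta\E\big[Dg(Z_\delta)\Delta X\,u(X_\delta)^\top\big]=-\frac1{2\delta}\E\big[Dg(Z_\delta)\Delta X\Delta u^\top\big].
\end{equation}
The last step holds because $Dg(Z_\delta)\Delta X(u(X_0)+u(X_\delta))^\top$ is odd. The same identity holds for the reversible process $X^0$ and its generator $\LL^{\hom}$. There, the choice $u(x)=x$ yields
\begin{equation}\label{eq:w0}
w^0(\delta)=\M^0(\delta)A .
\end{equation}

\begin{lemma}\label{lem:path}
Let $\eta_t=X_t-X_{t-\delta}$. For $T\ge\max(1,\delta)$, up to errors of order $T^{-1/2}$ in $L^2$,
\[
v=-\frac1{2\delta T}\int_\delta^TDg(Z_t)\eta_t\eta_t^\top\dd t,\qquad\widehat\Sigma=\frac1{2\delta T}\int_\delta^T\eta_t\eta_t^\top\dd t .
\]
For fixed $\e,\delta$ and any initial condition, almost surely as $T\to\infty$,
\[
M\to\M^\e(\delta),\qquad v\to-w^\e(\delta),\qquad\widehat\Sigma\to\frac1{2\delta}\E[\Delta X\Delta X^\top].
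\]
\end{lemma}

\begin{proof}
For $t<\delta$ we have $\dot Z_t=(X_t-Z_t)/t$, so $\|\dot Z_t\|_q\le Ct^{-1/2}$. Writing $\mathrm dX=\mathrm d(X-Z)+\mathrm dZ$ and integrating by parts,
\[
Tv=g(Z_T)(X_T-Z_T)^\top+\int_0^T\Big(g(Z_t)\dot Z_t^\top-Dg(Z_t)\dot Z_t(X_t-Z_t)^\top\Big)\dd t .
\]
The boundary term and the integral over $[0,\delta]$ are bounded in $L^2$. For $t\ge\delta$ write $X_t-Z_t=\frac12\eta_t+\theta_t$, where $\theta_t=\frac12(X_t+X_{t-\delta})-Z_t$ is unchanged by reversal of $[t-\delta,t]$. The integrand becomes
\[
-\frac1{2\delta}Dg(Z_t)\eta_t\eta_t^\top+\frac1\delta O_t,\qquad O_t=g(Z_t)\eta_t^\top-Dg(Z_t)\eta_t\theta_t^\top .
\]
The functional $O$ is odd, and $\|O_t\|_2\le C\sqrt\delta$ by \eqref{eq:mom}.

Let $f(x)=\E_xO_\delta$, fix $s\in[0,\delta)$ and put $t_k=s+k\delta$. Then
\[
2\sum_{k=1}^jO_{t_k}=\sum_{k=1}^j\big(O_{t_k}-f(X_{t_{k-1}})\big)+\sum_{k=1}^j\big(O_{t_k}+f(X_{t_k})\big)+f(X_{t_0})-f(X_{t_j}).
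\]
The first sum consists of martingale differences. Since $O$ is odd, the second consists of martingale differences for the reversed process. Thus $\|\sum_{k\le j}O_{t_k}\|_2\le C\sqrt{j\delta}$. Averaging over $s$ gives $\|\delta^{-1}\int_\delta^TO_t\dd t\|_2\le C\sqrt T$, which proves the formula for $v$. For $\widehat\Sigma$, use the odd functional $\theta_t\eta_t^\top$.

For the stationary process, the almost sure limits follow from Birkhoff's theorem. The boundary term is $o(T)$ by the Borel--Cantelli lemma, as its supremum over a unit time interval is square integrable. The limits do not depend on an initial segment of the path. They therefore hold for any initial condition, since the law of $X_1$ is absolutely continuous with respect to $\mu^\e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
The function $\M^0$ is continuous on $[0,\infty)$, and $\M^0(0)$ is an invertible Gram matrix. It suffices to show that $\M^0$ is analytic on $(0,\infty)$.

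The identity $\mu^0(x\cdot\nabla U|u|^2)=\sigma\mu^0(\dv(x|u|^2))$ and Assumption~\ref{as}(iii) give
\[
\mu^0(|x|^2|u|^2)\le C\mu^0(|u|^2+|\nabla u|^2).
\]
Hence $|x|$ is form bounded relative to $-\LL^{\hom}$, with relative bound zero. For $\operatorname{Re}\delta>0$ and $\xi\in\mathbb C^d$, the operators $S=-\delta\LL^{\hom}-i\xi\cdot x$ thus come from closed sectorial forms which have a common domain and depend holomorphically on $(\delta,\xi)$. For such a family, $e^{-S}$ is holomorphic \cite[Theorem IX.2.6]{Kat76}. The real part of the form does not involve $\operatorname{Re}\xi$. Therefore $\|e^{-S}\|$ is bounded on the strip $|\operatorname{Im}\xi|\le1$, locally uniformly in $\delta$.

Let $\Psi(\delta,\xi)=\mu^0(g\,e^{-S}1)$. By Cauchy's estimates, each $\xi$-derivative of $\Psi$ is bounded on $\R^d$, locally uniformly in $\delta$. For real $\delta$ and $\xi$, the Feynman--Kac formula for $(X^0_{\delta s})_{s\le1}$ gives $\Psi=\E[e^{i\xi\cdot Z^0_\delta}g(X_0^0)]$.

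For a large integer $\ell$, the function $(1+|z|^2)^{-\ell}g(z)$ lies in $H^{\lfloor d/2\rfloor+1}(\R^d)$. It thus equals $\int e^{i\xi\cdot z}\gamma(\xi)\dd\xi$ with $\gamma\in L^1$. By reversibility,
\[
\M^0(\delta)=\E\big[g(Z^0_\delta)g(X^0_0)^\top\big]=\int_{\R^d}\gamma(\xi)\Big(1-\sum_j\partial_{\xi_j}^2\Big)^{\ell}\Psi(\delta,\xi)^\top\dd\xi ,
\]
and the last expression is holomorphic for $\operatorname{Re}\delta>0$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Consider any sequence with $\e\to0$ and $\delta\to\delta_0\in\mathcal I$. Lemma~\ref{lem:hom} and \eqref{eq:mom} give $\M^\e(\delta)\to\M^0(\delta_0)$, which is invertible.

If $\delta_0>0$, they also give $w^\e(\delta)\to w^0(\delta_0)$. By \eqref{eq:w0} we get $\A^\e(\delta)\to A$, while $\K(\delta/\e^2)\to\K$. If $\delta_0=0$, we may replace $Dg(Z_\delta)$ by $Dg(X_0)$ thanks to \eqref{eq:mom}. Lemma~\ref{lem:short} and an integration by parts then give
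\[
w^\e(\delta)=\sigma\mu^0(Dg)\,\K(\delta/\e^2)+o(1)=\M^0(0)\,\bar\alpha\,\K(\delta/\e^2)+o(1).
\]
As $\mathcal I$ is compact, this proves \eqref{eq:main}, and shows that $\M^\e(\delta)^{-1}$ exists and is bounded on $\mathcal I\setminus\{0\}$ for small $\e$. Part (i) now follows from Lemma~\ref{lem:path}.

If $X_0\sim\mu^\e$, Lemmas~\ref{lem:path} and~\ref{lem:avg}(ii) give $M-\M^\e(\delta)\to0$ and $v+w^\e(\delta)\to0$ in $L^1$. This proves (ii) for stationary data. For other initial laws, let $f(x)$ be the probability, starting from $x$, that $M$ is singular or that the error exceeds a given threshold. We have shown $\mu^\e(f)\to0$. Then $\mu^0(f)\to0$ by \eqref{eq:cs}, and so the integral of $f$ against any fixed density tends to zero.

The claims on $\widehat\Sigma$ follow in the same way, using Lemma~\ref{lem:short} with $\varphi=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
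Sufficiency follows from $\K(\infty)=\K$. If $\delta/\e^2\to r<\infty$ along a subsequence, the limit along it is $\bar\alpha\K(r)$. This differs from $A$ by Proposition~\ref{prop:K}, since Assumption~\ref{as}(iii) forces some $\alpha_i\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Almost surely, $\mu^0(m_\e^{\,q})$ stays bounded for every integer $q$. By H\"older's inequality, a family bounded in $L^q(\mu^\e)$ is then bounded in $L^{q'}(\mu^0)$ for all $q'<q$. This remains true after multiplication by $m_\e$ or by a polynomially bounded function, and with the two measures exchanged. We use these transfers freely.

\emph{Step 1: an exact formula for the bias.} Apply \eqref{eq:key} with $u=H$, which grows at most linearly. This gives
\[
\frac1{2\delta}\E[g'(Z_\delta)\Delta X\Delta H]=\E\big[g(Z_\delta)(J_\e U')(X_\delta)\big].
\]
Since $\Delta X=\Delta H-\Delta\Phi^\e$, we have $(\Delta X)^2=\Delta X\Delta H-\Delta H\Delta\Phi^\e+(\Delta\Phi^\e)^2$. Define
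\[
h(x)=\E_x[g(Z_\delta)],\qquad k(x)=\frac1\delta\E_x[g'(Z_\delta)\Delta H].
\]
For polynomially bounded $f$, the functional $g'(Z_\delta)\Delta H(f(X_0)+f(X_\delta))$ is odd. Therefore
\begin{equation}\label{eq:k}
\mu^\e(kf)=-\frac1{2\delta}\E[g'(Z_\delta)\Delta H\Delta f].
\end{equation}
By reversal, $\E[g(Z_\delta)\mid X_\delta]=h(X_\delta)$, and so $\M^\e(\delta)A=\K\mu^\e(hU')$. Combining these identities,
\begin{equation}\label{eq:dec}
\M^\e(\delta)\big(\A^\e(\delta)-A\big)=\underbrace{\mu^\e\big(h(J_\e-\K)U'\big)}_{E_1}+\underbrace{\mu^\e(k\Phi^\e)}_{E_2}+\underbrace{\frac1{2\delta}\E\big[g'(Z_\delta)(\Delta\Phi^\e)^2\big]}_{E_3}.
\end{equation}

\emph{Step 2: the limits of $h$ and $k$.} By \eqref{eq:mom}, $h$ is bounded in every $L^q(\mu^\e)$. For $f\in C_c^\infty$, \eqref{eq:key} and Lemma~\ref{lem:LZ} give $|\mu^\e(h\LL^\e f)|\le C\mathcal E(f)^{1/2}$. Since $C_c^\infty$ is a core, the spectral theorem yields $\mathcal E(h)\le C$ componentwise. Thus $h$ and $h'$ are bounded in $L^{3/2}(\mu^0)$, and the functions $h$ are precompact for locally uniform convergence. By Lemma~\ref{lem:hom}, $\mu^\e(fh)=\E[f(X_0)g(Z_\delta)]\to\mu^0(fh^0)$. Hence $h\to h^0$ locally uniformly, and
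\begin{equation}\label{eq:weak1}
(h\rho')'/\rho\rightharpoonup(h^0\rho')'/\rho\quad\text{in }L^{4/3}(\mu^0).
\end{equation}

Next, $\|\Delta H\|_q\le C\sqrt\delta$ by Lemma~\ref{lem:LZ}, and $\|\E_{X_0}\Delta H\|_q\le C\delta$ by \eqref{eq:H}. Writing
\[
\delta k(x)=\E_x\big[(g'(Z_\delta)-g'(x))\Delta H\big]+g'(x)\,\E_x\Delta H
\]
and using \eqref{eq:mom}, we see that $k$ is bounded in every $L^q(\mu^\e)$.

For $f\in C_c^\infty$, Lemma~\ref{lem:hom} lets us replace $\Delta H$ by $\Delta X$ in \eqref{eq:k}, with an error $o(1)$. If $\delta_0>0$, convergence in law and \eqref{eq:key} for $X^0$ give $\mu^\e(kf)\to\mu^0(h^0\LL^{\hom}f)$. If $\delta_0=0$, Taylor's formula and Lemma~\ref{lem:short} give $\mu^\e(kf)\to-\Sigma\mu^0(g'f')$. In both cases the limit equals $-\Sigma\mu^0((h^0)'f')$. Therefore
\begin{equation}\label{eq:weak2}
km_\e\rightharpoonup\Sigma\,\big((h^0)'\rho\big)'/\rho\quad\text{in }L^{4/3}(\mu^0).
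\end{equation}

\emph{Step 3: the Gaussian term.} In this step and the next, $\omega$ is random. Let $B^\e_i(x)=\sqrt\e\int_0^{x/\e}F_i(y)\dd y$, so that $\Phi^\e=\sqrt\e B_2^\e$. The $F_i$ are centered and have finite range and all moments. The Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\bE\Big|\int_y^{y'}F_i\Big|^q\le C_q|y-y'|^{q/2},\qquad q\ge2 .
\end{equation}
By Donsker's theorem for finitely dependent sequences, $B^\e\to B$ in law, locally uniformly. By \eqref{eq:MZ}, the convergence in law also holds in $L^4(\mu^0)$.

Using $mJ=\K$ and $\K U'\rho=-\Sigma\rho'$, and integrating by parts, we find
\[
c^\e E_1=\Sigma\int h\rho'(m_\e-1)\dd x=-\sqrt\e\,\Sigma\int(h\rho')'B_1^\e\dd x,\qquad c^\e E_2=\sqrt\e\,\mu^0(km_\e B_2^\e).
\]
The limits in \eqref{eq:weak1} and \eqref{eq:weak2} hold almost surely and are deterministic. Weak convergence is uniform on compact subsets of $L^4(\mu^0)$, and the $B^\e$ are tight in that space. Hence, in law,
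\[
\frac{E_1+E_2}{\sqrt\e}\to-\Sigma\int(h^0\rho')'B_1\dd x+\Sigma\int\big((h^0)'\rho\big)'B_2\dd x=\M^0(\delta_0)\,\Xi .
\]

\emph{Step 4: the deterministic term.} Let $r=\delta/\e^2$ and $\beta_x(z)=r^{-1/4}\int_0^{\sqrt rz}F_2(x/\e+y)\dd y$. Then
\[
2\sqrt r\,E_3=\E\big[g'(Z_\delta)\,\beta_{X_0}(\Delta X/\sqrt\delta)^2\big].
\]
Let $\mathbb Q^\e$ be the joint law of $\omega$ and the stationary process when $\omega$ is drawn from the probability measure $c^\e\bP$. Under $\mathbb Q^\e$, the point $X_0$ has law $\mu^0$ and $\tau_{X_0/\e}\omega$ has law $\nu$. The bounds \eqref{eq:mom} hold under $\mathbb Q^\e$, because the constant in Lemma~\ref{lem:LZ} does not depend on $\omega$.

By the Cauchy--Schwarz inequality, \eqref{eq:MZ} also holds under $\nu$. Kolmogorov's criterion shows that $\beta_{X_0}$ is tight in $C(\R)$ under $\mathbb Q^\e$. Summing its moment bounds over unit intervals shows that $\sup_z|\beta_{X_0}(z)|/(1+|z|)$ is bounded in every $L^q(\mathbb Q^\e)$. In particular, $\sqrt r\,c^\e E_3$ is bounded in $L^1(\bP)$. If $\delta_0>0$, both $E_3$ and the last term of \eqref{eq:bias} are $O_{\bP}(\e)$. They can be absorbed in $\sqrt\e\,\Xi^\e$, and \eqref{eq:bias} follows from Step 3.

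Now let $\delta_0=0$. For fixed $\omega$, write $N_t=\widetilde W_{\langle N\rangle_t}$ with $\widetilde W$ a Brownian motion independent of $X_0$. The variable $\zeta=\widetilde W_{2\Sigma\delta}/\sqrt\delta$ has the centered normal law $\lambda$ of variance $2\Sigma$. By Lemma~\ref{lem:hom},
\[
\|N_\delta-\widetilde W_{2\Sigma\delta}\|_2^2=\E|\langle N\rangle_\delta-2\Sigma\delta|=o(\delta).
\]
With \eqref{eq:XN}, this gives $\Delta X/\sqrt\delta-\zeta\to0$ in probability for almost every $\omega$. The convergence also holds in $\mathbb Q^\e$-probability, since $c^\e$ is bounded in $L^2(\bP)$. Tightness of $\beta_{X_0}$ and the moment bounds now imply
\[
2\sqrt r\,c^\e E_3-\iint g'(x)\,m_\e(x)\beta_x(z)^2\,\mu^0(\mathrm dx)\,\lambda(\mathrm dz)\to0\quad\text{in }L^1(\bP).
\]

For fixed $z$, the field $x\mapsto m_\e(x)\beta_x(z)^2$ is stationary, with second moment at most $Cz^2$. Its range of dependence is at most $\sqrt\delta|z|+R\e$, which tends to zero. Its mean tends to $\Lambda_{22}|z|$, because $m(0)$ is independent of $F_2$ outside $[-R,R]$. The inner integral therefore converges in $L^2(\bP)$ to $\Lambda_{22}|z|\mu^0(g')$.

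We have $\int|z|\,\lambda(\mathrm dz)=2\sqrt{\Sigma/\pi}$ and $\Sigma\mu^0(g')=\M^0(0)A$. By dominated convergence in $z$,
\[
\sqrt r\,E_3\to\frac{\Lambda_{22}}{\sqrt{\pi\Sigma}}\,\M^0(0)A\quad\text{in }\bP\text{-probability}.
\]
Together with \eqref{eq:dec}, Step 3 and $\M^\e(\delta)\to\M^0(0)$, this proves \eqref{eq:bias}.

\emph{Step 5: finite observation time.} Fix $\omega$ again. Assumption~\ref{as}(iii) gives $\int_x^\infty\rho\le C\rho(x)$ for $x\ge0$, and similarly on the negative half-line. By Fubini's theorem, $\mu^0(|\chi|)\le C\mu^0(|\chi'|)$ whenever $\chi(0)=0$. Taking $\chi=|u-u(0)|^{3/2}$ and using H\"older's inequality, we obtain for $u$ in the domain of $\mathcal E$
\[
\|u-u(0)\|_{L^{4/3}(\mu^\e)}\le C\|u-u(0)\|_{L^{3/2}(\mu^0)}\le C\|u'\|_{L^{3/2}(\mu^0)}\le C\mathcal E(u)^{1/2}.
\]
Let $f$ be centered and bounded in $L^4(\mu^\e)$, and take $t=T$ in \eqref{eq:res}. Then $T\mathcal E(u)\le\mu^\e(fu)\le C\mathcal E(u)^{1/2}$, so $\mu^\e(fu)\le C/T$. The error in Lemma~\ref{lem:avg}(ii) is thus $O(T^{-1/2})$ in $L^2$ whenever $\|\Gamma_\delta\|_4\le C$. By Lemma~\ref{lem:path}, both $M-\M^\e(\delta)$ and $v+w^\e(\delta)$ are $O(T^{-1/2})$ in $L^2$. Since $\M^\e(\delta)^{-1}$ is bounded, the last claim follows.
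\end{proof}

\section{Conclusion}\label{sec:end}

The moving average estimator does not need a periodic landscape. Reversibility, ergodicity of the medium and one exponential moment determine its limit, and away from the singular widths this limit is the effective drift exactly when $\delta\gg\e^2$. In a one-dimensional medium with short-range disorder, the bias reaches its smallest order $\sqrt\e$ once $\delta$ is at least of order $\e$.

The following questions are not settled here:
\begin{enumerate}
\item the exact order of the bias for $d\ge2$, and for potentials with long-range correlations;
\item the behavior of the estimator at the widths in $\mathcal D$;
\item non-reversible dynamics, for which the identity \eqref{eq:key} is not available.
\end{enumerate}

\end{document}
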